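\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slo}{\underline{s}}
\newcommand{\shi}{\overline{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Running time of dual ascent on directed graphs]{Dual ascent with random unreliable directed communications attains the undirected rate}
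\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's dual ascent algorithm minimizes a regularized sum of convex functions over a directed graph with asynchronous nodes and lossy links. We show how its running time depends on the network when its operations occur in random order. On a regular directed graph with $n$ nodes, of any degree, the duality gap falls below $\epsilon$ in expected time $\lambda^{-1}[(1+L)\log(1/\epsilon)+R^{2}/\epsilon]$, up to a power of $\log n$. Here $\lambda$ is the spectral gap of the graph with its directions forgotten, and $L$ and $R$ measure the smooth and nonsmooth parts of the problem. This is the rate of dual ascent with reliable two-way links, and it needs no tuning. The bound extends to every strongly connected graph at a cost polynomial in the imbalance of the graph. We give lower bounds, and prove almost sure convergence without a constraint qualification.
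\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The $n$ nodes of a strongly connected directed graph $G=(V,E)$ are to solve
\begin{equation}
\min_{x\in\R^{m}}\sum_{i\in V}\Big[f_{i}(x)+\frac12\|x-\bar x_{i}\|^{2}\Big],\label{eq:primal}
\end{equation}
where only node $i$ knows the closed convex function $f_i$ and the point $\bar x_i$. Messages follow the directions of the edges and may be lost, and there is no common clock.

When all $f_i$ vanish, \eqref{eq:primal} asks for an average. This case is solved by ratio consensus \cite{KDG,BBT}, which running sums make robust to losses \cite{HVD,BCS}. Pang \cite{PanA} recognized the algorithm of \cite{BCS} as dual ascent, in which pieces of the quadratic regularizer travel along the edges. Adding a proximal step, he obtained an algorithm for \eqref{eq:primal} with no step size. He proved convergence when every operation recurs within a fixed number of iterations, the node weights are bounded below, and the dual iterates are bounded. His experiments showed a linear rate for smooth functions, later proved in \cite{PanB} with constants depending on the smallest weight, and often a rate $O(1/k)$ for nonsmooth functions. He closed by asking for the theory of the undirected case \cite{PanC} to be carried over to directed unreliable networks.

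A central part of the undirected theory is the dependence on the network. With reliable two-way exchanges at random times, dual coordinate ascent needs time proportional to the condition number divided by the spectral gap \cite{EHM}. The guarantees for asynchronous optimization over directed lossy links are much weaker. The analyses in \cite{Su,TSS,SOP} measure mixing by the smallest entry of a long product of stochastic matrices, so their constants are exponential in $n$ even on a ring. The methods of \cite{BCN,TSS,SP} need parameters adapted to the network. One can also synchronize the nodes or use inner consensus loops, but this brings back the coordination that these algorithms are meant to avoid.

More is known for averaging. The asymptotic rate of random ratio consensus is a gap between Lyapunov exponents \cite{GG,GS}. Spectral bounds are available for some lossless protocols \cite{GK} and for potlatch processes with a reversible kernel \cite{BB}. These results concern products of random matrices. They do not apply once proximal steps are interleaved with the communications, because the iteration is then nonlinear and its step sizes depend on its past.

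\subsection{Contributions of this paper}

We analyze the algorithm of \cite{PanA}, without modification, when its operations are triggered by independent Poisson clocks with rates in $[1/\Lambda,1]$. Theorem \ref{thm:main} shows that the expected time to reduce the duality gap from $\Gamma_0$ to $\epsilon$ is at most
\begin{equation}
\frac{(\Lambda\chi\log 4n)^{C}}{\lambda}\Big[(1+L)\Big(1+\log\frac{\Gamma_0}{\epsilon}\Big)+\frac{R^{2}}{\epsilon}\Big].\label{eq:main}
\end{equation}
Here $C$ is an absolute constant, $\lambda$ is the spectral gap of the symmetrized graph, and $\chi$ measures imbalance and equals $1$ on regular graphs. The constants $L$ and $R$ come from the smooth and nonsmooth parts of the $f_i$, and constraints private to each node are allowed. The network factor is thus $n^2$ on a directed ring, $n$ on a directed square torus and $1$ on a regular expander, up to powers of $\log n$. To our knowledge, this is the first bound polynomial in $n$ for an asynchronous running-sum optimization algorithm. It gives both rates observed in \cite{PanA}. We also show that the gap tends to zero almost surely for all closed convex $f_i$, without any of the three hypotheses recalled above.

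Section \ref{sec:lower} shows that the terms $L/\lambda$ and $R^2/(\lambda\epsilon)$ are sharp, up to the numerator in \eqref{eq:main}, on every graph with two-way links and on the directed ring. It also shows that a power of $\chi$ is necessary, and that the random order cannot be replaced by the recurrence hypothesis of \cite{PanA}.

The main difficulty is that the weights are sometimes very small and are correlated with the iterates. We first show that they are usually well spread after smoothing over a short time. A correlation inequality then gives a Poincar\'e inequality that holds for all values of the iterates at once. Over such a short time, the effect of the proximal steps can be charged to the decrease of the dual objective.

\section{Algorithm description and network parameters}

We assume that $n\ge2$, that $G$ has no loops or parallel edges, and that the $f_i$ are proper and their domains have a common point. Let $x^*$ solve \eqref{eq:primal}, let $b=\sum_i\bar x_i$, and let $d_i$ be the out-degree of $i$. The elements of $\Omega=V\cup E$ are called \emph{sites}.

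A \emph{state} consists of weights $s_\alpha\ge0$ and vectors $y_\alpha=s_\alpha x_\alpha\in\R^m$ for $\alpha\in\Omega$, and vectors $z_i\in\operatorname{dom}f_i^*$ for $i\in V$, such that
\[
s_i>0\ \ (i\in V),\qquad\sum_\alpha s_\alpha=n,\qquad\sum_\alpha y_\alpha+\sum_iz_i=b.
\]
The pair $(s_e,y_e)$ is the data sent along $e$ and not yet received. In an implementation it is the difference of two running sums. The \emph{standard start} has $s_i=1$, $y_i=\bar x_i$, $z_i=0$ and empty edges. (If $0\notin\operatorname{dom}f_i^*$, we begin after one operation $C_i$.)

\begin{alg}\label{alg:main}
(Dual ascent \cite{PanA}) Repeatedly apply the following operations.
\begin{itemize}
\item[$A_i$:] Divide $(s_i,y_i)$ into $d_i+1$ equal parts. Keep one, and add one to each edge leaving $i$.
\item[$B_e$:] For $e=(i,j)$, add $(s_e,y_e)$ to $(s_j,y_j)$, and reset $(s_e,y_e)$ to zero.
\item[$C_i$:] Let $p$ minimize $f_i(\cdot)+\frac{s_i}2\|\cdot-x_i-z_i/s_i\|^2$. Replace $z_i$ by $z_i^+=z_i+s_i(x_i-p)$, and $y_i$ by $s_ip$.
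\end{itemize}
\end{alg}

\begin{assume}\label{ass:clocks}
(Random order) The operations $A_i$, $B_e$ and $C_i$ occur at the rings of independent Poisson clocks with rates $r_i$, $r_e$ and $r_i'$ in $[1/\Lambda,1]$.
\end{assume}

Equivalently, the operations are drawn independently from a fixed distribution whose probabilities differ by a factor of at most $\Lambda$. A unit of time plays the role of one round. Independent packet losses on $e$ multiply $r_e$ by the success probability, and the nodes need not know any of the rates. Assumption \ref{ass:clocks} is in force except in Remark \ref{rem:adversary}.

Define
\begin{gather*}
H(y)=\sum_{\alpha:\,s_\alpha>0}\frac{\|y_\alpha\|^2}{2s_\alpha},\qquad \Val=\sum_if_i^*(z_i)+H(y),\\
F(z)=\sum_if_i^*(z_i)+\frac1{2n}\Big\|b-\sum_iz_i\Big\|^2,\qquad F^*=\inf F,\qquad\Gamma=\Val-F^*.
\end{gather*}
We call $\Gamma$ the \emph{duality gap}, and the decrease of $\Val$ in one operation its \emph{drop}. The next facts are essentially in \cite{PanA}.

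\begin{prop}\label{prop:dual}
(Dual ascent) We have $\Val\ge F(z)$ and
\begin{equation}
\Gamma=\sum_i\big[f_i^*(z_i)+f_i(x^*)-\ip{z_i}{x^*}\big]+\sum_\alpha\frac{s_\alpha}2\|x_\alpha-x^*\|^2.\label{eq:gap}
\end{equation}
For given weights, the drop of an operation $A$ or $B$ is a nonnegative quadratic form in $y$. An operation $C_i$ has $p\in\partial f_i^*(z_i^+)$, and its drop is
\begin{equation}
q=\big[f_i^*(z_i)-f_i^*(z_i^+)-\ip{p}{z_i-z_i^+}\big]+\frac{s_i}2\|x_i-p\|^2\ge\frac{s_i}2\|x_i-p\|^2.\label{eq:drop}
\end{equation}
\end{prop}

\begin{proof}
The function $(s,y)\mapsto\|y\|^2/s$ is positively homogeneous and subadditive. This gives $\Val\ge F(z)$ and the claim on $A$ and $B$. As a function of $b$, the value $F^*$ is the infimal convolution of the $f_i^*$ and $\|\cdot\|^2/(2n)$. It is convex and finite everywhere, so it equals its biconjugate. Hence $F^*=\ip b{x^*}-\sum_if_i(x^*)-\frac n2\|x^*\|^2$, and \eqref{eq:gap} follows. The optimality condition for $p$ is $z_i^+\in\partial f_i(p)$, and \eqref{eq:drop} is obtained by expanding the squares.
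\end{proof}

In particular $\|x_i-x^*\|^2\le2\Gamma/s_i$ at all times.

Let $\nu$ be the stationary distribution of the random walk on $G$ that follows a uniformly chosen outgoing edge. Put
\[
\chi=\max_{i,j}\frac{\nu_i}{\nu_j},\qquad w_{ij}=\frac{n\nu_i}{d_i},\qquad\cE(v)=\frac12\sum_{(i,j)\in E}w_{ij}\|v_i-v_j\|^2.
\]
The sum of $w$ over the edges entering $i$, or over those leaving $i$, is $n\nu_i\in[1/\chi,\chi]$. The \emph{spectral gap} is
\[
\lambda=\min\Big\{\cE(v):v\in\R^V,\ \sum_iv_i=0,\ \sum_iv_i^2=1\Big\}.
\]
If in-degrees equal out-degrees, then $\chi=\max d_i/\min d_i$. If all degrees are equal, then $\chi=1$ and $\lambda$ is the spectral gap of the simple random walk on the underlying undirected multigraph.

Let $\kappa=\Lambda\chi\log4n\ge2$. We write $a\lesssim a'$ if $a\le\kappa^Ca'$ for an absolute constant $C$, and $a\asymp a'$ if also $a'\lesssim a$. The value of $C$ may change from line to line.

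\section{Convergence analysis}

We first study the weights, which evolve independently of the functions $f_i$. We then bring in operation $C$ and prove the convergence result.

\subsection{Operations $A$ and $B$}

Let $S_i$ consist of $i$ and the edges leaving $i$. Define a stochastic matrix $K$ on $\Omega$ by letting $K(i,\cdot)$ be uniform on $S_i$, and $K((i,j),j)=1$. A ring of the $A$ or $B$ clock of a site $\alpha$ multiplies the row vectors $s$ and $y$ by the identity matrix with row $\alpha$ replaced by $K(\alpha,\cdot)$. Let $Q_t$ be the product of these matrices up to time $t$. Then $s(t)=s(0)Q_t$, and $P_t:=\E Q_t=\exp(tM)$, where $M=\operatorname{diag}(r)(K-\mathrm{Id})$.

\begin{lem}\label{lem:mean}
(Mean weights) There is $\gamma\in[\frac1{3\Lambda},\frac12]$ such that the vector $\mu$ defined by
\begin{equation}
r_e\mu_e=\frac{r_i\mu_i}{d_i+1}=\gamma w_{ij}\qquad(e=(i,j))\label{eq:mu}
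\end{equation}
has total $n$ and satisfies $\mu M=0$. Moreover $\mu_i\le\Lambda n\nu_i$, and
\[
\mu_i\asymp1,\qquad\mu_e\asymp w_{ij}\asymp\frac1{d_i},\qquad\frac{\mu_j}{2\Lambda}\le\sum_{e\text{ entering }j}\mu_e\le\Lambda\mu_j,\qquad n^{-3}\lesssim\lambda\lesssim1.
\]
\end{lem}

\begin{proof}
By \eqref{eq:mu}, the inflow and outflow both equal $\gamma w_{ij}$ at an edge and $\gamma n\nu_j$ at a node $j$. So $\mu M=0$. In units of $\gamma n\nu_j$, the number $\mu_j$ lies in $[1,2\Lambda]$, and the sum of $\mu_e$ over the edges entering $j$, or leaving $j$, lies in $[1,\Lambda]$. This gives the claims on $\gamma$ and $\mu$.

For a unit vector $v$ we have $\cE(v)\le2\chi$. If $v$ also has sum zero, two of its entries differ by at least $n^{-1/2}$. They are joined by a path of fewer than $n$ edges, each with $w\gtrsim1/n$. The Cauchy--Schwarz inequality gives $\cE(v)\gtrsim n^{-3}$.
\end{proof}

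For $g:\Omega\to\R$, let $\Delta_\alpha=(Kg)_\alpha-g_\alpha$, and let $\Var_i$ be the variance of $g$ under $K(i,\cdot)$. Put
\[
I_1=\sum_{i\in V}\mu_i\Var_i,\qquad I_2=\sum_{e\in E}\mu_e\Delta_e^2,\qquad I_3=\sum_{i\in V}\mu_i\Delta_i^2,\qquad I=I_1+I_2+I_3.
\]
Let $\|g\|_\mu^2=\sum_\alpha\mu_\alpha g_\alpha^2$ and $\Var_\mu(g)=\min_{a\in\R}\|g-a\|_\mu^2$. The Dirichlet form of $M$ is
\begin{equation}
-\sum_\alpha\mu_\alpha g_\alpha(Mg)_\alpha=\frac12\sum_{\alpha,\beta}\mu_\alpha r_\alpha K(\alpha,\beta)(g_\alpha-g_\beta)^2\asymp I(g).\label{eq:dirichlet}
\end{equation}
Comparing each $g_e$ with the values at the ends of $e$ gives
\begin{equation}
\cE(g|_V)\lesssim I(g),\qquad\|g\|_\mu^2\lesssim\sum_{i\in V}g_i^2+I(g),\qquad\Var_\mu(g)\lesssim I(g)/\lambda,\label{eq:forms}
\end{equation}
where the third inequality follows from the first two applied to $g-a$.

Reversing time on $[0,t]$ shows that $Q_tg$ has the law of $g(t)$, where $g(0)=g$ and each ring of $\alpha$ replaces $g_\alpha$ by $(Kg)_\alpha$. This is the duality between potlatch and smoothing processes \cite[Ch.~IX]{Lig}. Let $\cG$ be the generator of $g(t)$. Since $\mu M=0$, the process $\ip\mu{g(t)}$ is a martingale.

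The function $\|g\|_\mu^2$ is the usual Lyapunov function for such processes \cite{TN,BB}. Here it only dissipates $I_1$, because operation $B$ empties an edge completely. We therefore add correction terms, as in hypocoercivity \cite{Vil}.

\begin{lem}\label{lem:W}
(A corrected potential) Let $W=\|g\|_\mu^2-\frac{I_1}{10\Lambda}-\frac{I_2}{240\Lambda^3}$ and $\eta=\frac1{960\Lambda^5}$. Then
\[
\|g\|_\mu^2-\tfrac12\Var_\mu(g)\le W\le\|g\|_\mu^2\qquad\text{and}\qquad\cG W\le-\eta I.
\]
\end{lem}

\begin{proof}
The measure $(\mu_\alpha r_\alpha)$ is invariant for $K$. Hence $I_1\le\Lambda\|g\|_\mu^2$ and $I_2\le4\Lambda\|g\|_\mu^2$. Adding a constant to $g$ does not change $I_1$ or $I_2$, so the first claim follows. The same invariance gives
\[
\cG\|g\|_\mu^2=\sum_\alpha\mu_\alpha r_\alpha\big[(Kg)_\alpha^2-(K(g^2))_\alpha\big]=-\sum_i\mu_ir_i\Var_i\le-I_1/\Lambda.
\]

Let $N=d_i+1\ge2$. Only a ring of some $\beta\in S_i$ changes $\Var_i$, and the change is
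\begin{equation}
\frac2N\big(g_\beta-(Kg)_i\big)\Delta_\beta+\frac1N\Big(1-\frac1N\Big)\Delta_\beta^2.\label{eq:varjump}
\end{equation}
For an edge $\beta$, we bound this below by $\frac1N[\frac14\Delta_\beta^2-4(g_\beta-(Kg)_i)^2]$. For $\beta=i$, the change is at least $-\Var_i$. Since $\mu_i/N\ge\mu_e/\Lambda$ for $e\in S_i$, we get
\[
\cG I_1\ge I_2/(4\Lambda^2)-5I_1.
\]

Let $e$ enter $j$, so that $\Delta_e=g_j-g_e$. A ring of $e$ changes $\Delta_e^2$ by $-\Delta_e^2$. A ring of $j$ changes it by $2\Delta_e\Delta_j+\Delta_j^2\ge\frac12\Delta_j^2-2\Delta_e^2$. By Lemma \ref{lem:mean},
\[
\cG I_2\ge I_3/(4\Lambda^2)-3I_2.
\]
The three inequalities give $\cG W\le-\frac{I_1}{2\Lambda}-\frac{I_2}{80\Lambda^3}-\eta I_3$.
\end{proof}

In part (2) below, the dissipation pays for the fluctuations of $\ip\mu{g(t)}$. A second moment version of this idea appears in \cite{FH}.

\begin{lem}\label{lem:conc}
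(Forgetting and concentration) Let $\slo=\frac1{16}\min_{j\in V}\mu_j$.
\begin{enumerate}
\item There is a positive integer $T_0\lesssim1/\lambda$ such that $\E\|(s-\mu)Q_t\|_1\le\slo/8$ for all $t\ge T_0$ and all $s\ge0$ with total $n$.
\item There is $\theta\gtrsim1$ such that, for all $t\ge0$ and $g:\Omega\to[0,1]$,
\[
\E\exp\big(\theta\ip{\mu Q_t}g\big)\le\exp\big(2\theta\ip\mu g\big),\qquad
\E\exp\big(-\theta\ip{\mu Q_t}g\big)\le\exp\big(-\tfrac\theta2\ip\mu g\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) The function $W_0=W-\ip\mu g^2/n$ lies between $\frac12\Var_\mu(g)$ and $\Var_\mu(g)$. Since $\cG\ip\mu g^2\ge0$, Lemma \ref{lem:W} and \eqref{eq:forms} give $\cG W_0\le-\kappa^{-C}\lambda W_0$. Thus
\[
\E\Var_\mu(Q_tg)\le2\exp(-\kappa^{-C}\lambda t)\Var_\mu(g).
\]
As $s-\mu$ has sum zero, $|\ip{s-\mu}{Q_tg}|\le2n(\Var_\mu(Q_tg)/\min_\alpha\mu_\alpha)^{1/2}$. Take $g=\one_\beta$ and sum over the at most $n^2$ sites. This yields $\E\|(s-\mu)Q_t\|_1\lesssim n^4\exp(-\kappa^{-C}\lambda t)$, which suffices because $\log n\le\kappa$.

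(2) The values of $g(t)$ stay in $[0,1]$. Let $Y=\pm\ip\mu g+W/2$, so that $\cG Y\le-\eta I/2$. The jump $J_\alpha$ of $Y$ at a ring of $\alpha$ satisfies $|J_\alpha|\lesssim\mu_\alpha|\Delta_\alpha|$. This is clear for the terms $\ip\mu g$ and $\|g\|_\mu^2$. For $I_1$, the quantity \eqref{eq:varjump} is at most $3|\Delta_\beta|/N$ in absolute value. For $I_2$, a ring of $e$ changes $\Delta_e^2$ by at most $|\Delta_e|$, and a ring of its head $j$ changes it by at most $2|\Delta_j|$.

Since $\mu_\alpha\lesssim1$, we obtain $|J_\alpha|\lesssim1$ and $\sum_\alpha r_\alpha J_\alpha^2\lesssim I$. Recall that $\exp(a)\le1+a+a^2$ for $|a|\le1$. For $\theta=\kappa^{-C}$ with $C$ large, it follows that
\[
\cG\exp(\theta Y)\le\exp(\theta Y)\Big(-\frac{\theta\eta}2I+\theta^2\sum_\alpha r_\alpha J_\alpha^2\Big)\le0.
\]
So $\exp(\theta Y)$ is a supermartingale. Now use $0\le W\le\|g\|_\mu^2\le\ip\mu g$.
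\end{proof}

\begin{lem}\label{lem:spread}
(Spreading) For $j\in V$ and integers $1\le k\le n$, we have $\|P_{k^5}\one_j\|_\mu^2\lesssim1/k$.
\end{lem}

\begin{proof}
The function $u\mapsto\|P_u\one_j\|_\mu^2$ starts at $\mu_j$ and decreases at twice the rate \eqref{eq:dirichlet}. So for some $u\le k^5$, the function $g=P_u\one_j$ has $I(g)\lesssim k^{-5}$. It suffices to bound $\|g\|_\mu^2$.

We grow a set of nodes, starting from a maximizer of $g$ on $V$. While the set has fewer than $k$ elements, some node $i$ in it has an edge that leaves it. Fewer than $k$ edges from $i$ stay in the set, so those that leave have total $w$-weight at least $n\nu_i/k$. By \eqref{eq:forms}, one of them, say $(i,i')$, has $(g_i-g_{i'})^2\lesssim kI(g)\lesssim k^{-4}$. We add $i'$ to the set.

In the end we have $k$ nodes at which $g\ge\max_Vg-\kappa^C/k$. Also $g\ge0$ and $\sum_Vg_i\lesssim\ip\mu g=\mu_j\lesssim1$. Hence $\max_Vg\lesssim1/k$, and \eqref{eq:forms} gives $\|g\|_\mu^2\lesssim1/k$.
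\end{proof}

Let $\delta=\kappa^{-C_0}n^{-6}$. The absolute constant $C_0$ is fixed in the proof of Proposition \ref{prop:poincare}, and is large enough that $n\delta\le\slo/4$. Given a positive integer $\tau$ and a number $\shi\ge1$, put $\ell=\tau+1$. We call a weight vector $s$ \emph{good} if, for all $j\in V$,
\begin{equation}
(sP_\tau)_j\ge\slo\qquad\text{and}\qquad\Prob\big((sQ_u)_j>\shi\big)\le\delta\quad(u=0,1,\dots,\ell).\label{eq:good}
\end{equation}
We have $P_u(j,j)\ge\frac13$ for $u\le1$, and $\shi+n\delta\le2\shi$. So a good vector also satisfies
\begin{equation}
(sP_\ell)_j\ge\slo/3\qquad\text{and}\qquad(sP_u)_j\le6\shi\quad(0\le u\le\ell).\label{eq:good2}
\end{equation}

\begin{prop}\label{prop:good}
(Good weights are frequent) One can choose $\tau\lesssim1$ and $\shi\lesssim1$ so that $\Prob(s(t)\text{ is good})\ge\frac12$ for every initial state and every $t\ge T_0$.
\end{prop}

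\begin{proof}
Let $\tilde s=\mu Q_t$. By Lemma \ref{lem:conc}(1), with probability at least $\frac78$,
\begin{equation}
\|s(t)-\tilde s\|_1\le\slo\le1.\label{eq:close}
\end{equation}
Let $\rho=2\theta\slo/\log8n$. Choose an integer $k\lesssim1$ so large that the bound $\kappa^C/k$ in Lemma \ref{lem:spread} is at most $8\rho\slo$.

\textbf{Case 1: $k\le n$.} Take $\tau=k^5$. Fix $j$, and let $g=P_\tau\one_j$ and $\hat g=\min(g/\rho,1)$. Since $\rho\hat g\ge g-g^2/\rho$, we have $\rho\ip\mu{\hat g}\ge\mu_j-8\slo\ge8\slo$. By Lemma \ref{lem:conc}(2),
\[
\Prob\big(\ip{\tilde s}{\hat g}\le\tfrac14\ip\mu{\hat g}\big)\le\exp\big(-\tfrac\theta4\ip\mu{\hat g}\big)\le\frac1{8n}.
\]
So with probability at least $\frac78$, we have $(\tilde sP_\tau)_j\ge\rho\ip{\tilde s}{\hat g}\ge2\slo$ for all $j$. With \eqref{eq:close}, this gives the first condition in \eqref{eq:good}.

\textbf{Case 2: $k>n$.} Then $T_0\lesssim n^3\lesssim1$, and we take $\tau=T_0$. By Lemma \ref{lem:conc}(1), the first condition holds for every weight vector.

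For the second condition, Lemma \ref{lem:conc}(2) with $g=\one_j$ gives $\shi\lesssim1$ such that
\[
\Prob\big((\mu Q_{t+u})_j>\shi-1\big)\le\frac\delta{8n(\ell+1)}\qquad\text{for all }t,u,j.
\]
Apply Markov's inequality and a union bound over $j\in V$ and $u\in\{0,\dots,\ell\}$. With probability at least $\frac78$, all these events have conditional probability at most $\delta$ given the clocks up to time $t$. Stochastic matrices do not increase the $1$-norm of row vectors, so \eqref{eq:close} then gives the second condition.
\end{proof}

The next lemma is a case of Harris's correlation inequality \cite{Har}.

\begin{lem}\label{lem:corr}
(Positive correlation) For all $t\ge0$, $\alpha,\beta\in\Omega$ and $j\in V$,
\[
\E[Q_t(\alpha,j)Q_t(\beta,j)]\ge P_t(\alpha,j)P_t(\beta,j).
\]
\end{lem}

\begin{proof}
Start from $g=\one_j$, and let $\Sigma_t=\E[g(t)g(t)^T]$. A ring changes only one coordinate, so $\Sigma_t'=M\Sigma_t+\Sigma_tM^T+\Xi_t$, where $\Xi_t=\operatorname{diag}(r_\alpha\E\Delta_\alpha^2)$. Therefore
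\[
\Sigma_t=P_t\Sigma_0P_t^T+\int_0^tP_{t-u}\Xi_uP_{t-u}^T\,du,
\]
and the integral has nonnegative entries.
\end{proof}

Until the end of Subsection \ref{sub:C}, we fix a state $(s,y,z)$ with $s$ good, and run the algorithm from it during the \emph{window} $[0,\ell]$. Define the mean and the disagreement of this state by
\[
c=\frac1n\sum_\alpha y_\alpha,\qquad\Dis=\sum_\alpha s_\alpha\|x_\alpha-c\|^2.
\]
Let $\tilde y(u)=yQ_u$ be the process in which the operations $C$ are skipped. Let $\tilde D$ be the expected decrease of $H(\tilde y)$ over the window, where $H$ always uses the current weights.

\begin{prop}\label{prop:poincare}
(Poincar\'e inequality) $\Dis\lesssim\tilde D/\lambda$.
\end{prop}

\begin{proof}
Until the last sentence of this proof, the implied constants do not depend on $C_0$, $\tau$ or $\shi$. For $j\in V$, put
\[
\xi_j=\frac{(yP_\ell)_j}{(sP_\ell)_j},\qquad\xi_j'=\frac{(yP_\tau)_j}{(sP_\tau)_j},\qquad U_j=\sum_\alpha s_\alpha P_\ell(\alpha,j)\|x_\alpha-\xi_j\|^2,\qquad U=\sum_{j\in V}U_j.
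\]

\textbf{Step 1: An upper bound on $U$.} For $\beta\in\Omega$, let
\[
N_\beta=\frac12\sum_{\alpha,\alpha'}s_\alpha s_{\alpha'}Q_\ell(\alpha,\beta)Q_\ell(\alpha',\beta)\|x_\alpha-x_{\alpha'}\|^2.
\]
The decrease of $H(\tilde y)$ over the window equals $\sum_\beta N_\beta/(2s_\beta(\ell))$, summed over the sites with $s_\beta(\ell)>0$. Also $N_\beta\le n\,\Dis$. Splitting according to whether $s_j(\ell)\le\shi$, we get from \eqref{eq:good} that
\[
\sum_{j\in V}\E N_j\le2\shi\tilde D+n^2\delta\,\Dis.
\]
Lemma \ref{lem:corr} and \eqref{eq:good2} give $\E N_j\ge(sP_\ell)_jU_j\ge\slo U_j/3$. Hence
\begin{equation}
U\lesssim\shi\tilde D+n^2\delta\,\Dis.\label{eq:U}
\end{equation}

\textbf{Step 2: A lower bound on $U$.} For $e=(i,j)$, the path $i\to e\to j$ shows that $P_1(i,j)\ge r_ir_e/(6(d_i+1))\gtrsim w_{ij}$. We have $P_\ell(\alpha,j)\ge\sum_{i\in V}P_\tau(\alpha,i)P_1(i,j)$. So Jensen's inequality and \eqref{eq:good} give
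\begin{align*}
U&\ge\sum_{i,j\in V}(sP_\tau)_iP_1(i,j)\|\xi_i'-\xi_j\|^2\\
&\gtrsim\sum_{i\in V}\|\xi_i'-\xi_i\|^2+\sum_{(i,j)\in E}w_{ij}\|\xi_i'-\xi_j\|^2\gtrsim\cE(\xi).
\end{align*}
Thus $\sum_j\|\xi_j-\bar\xi\|^2\lesssim U/\lambda$, where $\bar\xi$ is the average of the $\xi_j$. Every row of $P_1$ puts mass $\gtrsim1$ on $V$, and so does every row of $P_\ell$. Therefore
\begin{align*}
\Dis&\le\sum_\alpha s_\alpha\|x_\alpha-\bar\xi\|^2\lesssim\sum_{j\in V}\sum_\alpha s_\alpha P_\ell(\alpha,j)\|x_\alpha-\bar\xi\|^2\\
&=U+\sum_{j\in V}(sP_\ell)_j\|\xi_j-\bar\xi\|^2\lesssim\min(6\shi,n)\,U/\lambda.
\end{align*}

With \eqref{eq:U} and $1/\lambda\lesssim n^3$, this gives $\Dis\le\kappa^{C}(\shi^2\tilde D/\lambda+n^6\delta\,\Dis)$, where $C$ does not depend on $C_0$. We fix $C_0\ge C+1$, absorb the last term into the left side, and use $\shi\lesssim1$.
\end{proof}

\subsection{Operation $C$}\label{sub:C}

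Let $D$ be the expected decrease of $\Val$ over the window. It is at most the initial gap.

\begin{lem}\label{lem:compare}
(Comparison with averaging) For $0\le u\le\ell$,
\[
\E\sum_\alpha s_\alpha(u)\|x_\alpha(u)-c\|^2\lesssim D/\lambda.
\]
\end{lem}

\begin{proof}
Let $v(u)=y(u)-\tilde y(u)$. Operations $A$ and $B$ act on $y$, $\tilde y$ and $v$ by the same linear map. Let $Z(u)\ge0$ be the total decrease of $H(v)$ in these operations up to time $u$. An operation $C_i$ with drop $q$ adds $s_i(p-x_i)$ to $v_i$. By \eqref{eq:drop}, it increases $H(v)$ by
\[
\ip{v_i}{p-x_i}+\frac{s_i}2\|p-x_i\|^2\le\frac1\ell\cdot\frac{\|v_i\|^2}{2s_i}+(\ell+1)q.
\]
Since $r_i'\le1$, it follows that
\[
\E\big[H(v(u))+Z(u)\big]\le\frac1\ell\int_0^u\E H(v(u'))\,du'+(\ell+1)D.
\]
Each operation increases $H(v)^{1/2}$ by at most $q^{1/2}$, so $\E H(v(u))$ is bounded on the window. Gr\"onwall's inequality now gives $\E[H(v(u))+Z(u)]\le3(\ell+1)D\lesssim D$.

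The decrease of $H$ in an operation $A$ or $B$ is a nonnegative quadratic form, and $\tilde y=y-v$. Hence $\tilde D\le2D+2\E Z(\ell)\lesssim D$, and $\Dis\lesssim D/\lambda$ by Proposition \ref{prop:poincare}. Finally, $H(\tilde y(u)-s(u)c)$ is nonincreasing and starts at $\Dis/2$. So the sum in the statement is at most $2\,\Dis+4H(v(u))$.
\end{proof}

The next inequality holds for arbitrary closed convex $f_i$. We write $\|z\|^2=\sum_i\|z_i\|^2$.

\begin{prop}\label{prop:master}
(Progress in one window) There is $\Theta\lesssim1/\lambda$, depending only on the graph and the rates, such that every state with good weights satisfies
\[
\Val-F(\hat z)\le\Theta D+\|z-\hat z\|\sqrt{\Theta D}\qquad\text{for all }\hat z\in\operatorname{dom}F.
\]
\end{prop}

\begin{proof}
Let $h_i=f_i^*-\ip c\cdot$ and $a=\ip cb-\frac n2\|c\|^2$. Expanding the squares gives $\Val=\sum_ih_i(z_i)+\frac12\Dis+a$ and $F(\hat z)\ge\sum_ih_i(\hat z_i)+a$. Thus
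\begin{equation}
\Val-F(\hat z)\le\sum_i\big[h_i(z_i)-h_i(\hat z_i)\big]+\tfrac12\Dis.\label{eq:tilt}
\end{equation}

Fix $i$, and number the operations $C_i$ in the window. Let the $k$th one have weight $s^k$ and drop $q^k$, and let it move $x^k$ to $p^k$. By \eqref{eq:drop}, it decreases the value of $h_i$ by
\[
q^k-\tfrac12s^k\|x^k-p^k\|^2+s^k\ip{p^k-c}{p^k-x^k}\le q^k+\tfrac12s^k\|p^k-c\|^2.
\]
Let $X_i$ be the sum over $k$ of the right side. Each summand is at most $3q^k+s^k\|x^k-c\|^2$. By Lemma \ref{lem:compare},
\begin{equation}
\sum_i\E X_i\le3D+\int_0^\ell\E\sum_is_i(u)\|x_i(u)-c\|^2\,du\lesssim D/\lambda.\label{eq:X}
\end{equation}

We next find an operation $C_i$ whose weight is not small. By \eqref{eq:good},
\[
\slo\le\E s_i(\tau)\le\slo/2+\shi\,\Prob\big(s_i(\tau)\ge\slo/2\big)+n\delta,
\]
so $s_i(\tau)\ge\slo/2$ with probability at least $\slo/(4\shi)$. Independently, with probability $\gtrsim1$, the clock of $C_i$ rings in $(\tau,\ell]$ and that of $A_i$ does not. Also $\E\sum_ks^k\le6\ell\shi$ by \eqref{eq:good2}. By Markov's inequality, there is an event $\mathcal O_i$ with $\Prob(\mathcal O_i)\gtrsim1$ on which $\sum_ks^k\lesssim1$ and $s^l\ge\slo/2$ for some $l$.

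On $\mathcal O_i$ we have $\|p^l-c\|^2\le4X_i/\slo$. After operation $l$, the dual variable is $z'=z_i+\sum_{k\le l}s^k(x^k-p^k)$, and $p^l-c\in\partial h_i(z')$. Therefore
\begin{align*}
h_i(z_i)-h_i(\hat z_i)&\le X_i+\ip{p^l-c}{z'-\hat z_i}\\
&\le X_i+\sum_{k\le l}\big(\tfrac12s^k\|p^l-c\|^2+q^k\big)+\|p^l-c\|\,\|z_i-\hat z_i\|\\
&\le\kappa^C\big(X_i+\|z_i-\hat z_i\|\sqrt{X_i}\big).
\end{align*}
The left side is not random, and $\mathcal O_i$ contains an outcome with $X_i\le\E X_i/\Prob(\mathcal O_i)$. So we may replace $X_i$ by $\E X_i$ after enlarging $C$. Sum over $i$, and apply the Cauchy--Schwarz inequality, \eqref{eq:tilt}, \eqref{eq:X} and $\Dis\lesssim D/\lambda$.
\end{proof}

\subsection{Convergence result}

Let $\Gamma_t$ be the duality gap at time $t$, and let $T_\epsilon=\inf\{t:\Gamma_t\le\epsilon\}$.

\begin{thm}\label{thm:main}
(Convergence and running time) Run Algorithm \ref{alg:main} from any state, under Assumption \ref{ass:clocks}.
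\begin{enumerate}
\item Almost surely $\Gamma_t\to0$, and hence $\sum_\alpha s_\alpha\|x_\alpha-x^*\|^2\to0$.
\item Suppose that $F$ has a minimizer, and that $L,R\ge0$ satisfy
\begin{equation}
\operatorname{dist}(z,\arg\min F)^2\le L\big(F(z)-F^*\big)+R^2\quad\text{whenever }F(z)-F^*\le\Gamma_0.\label{eq:growth}
\end{equation}
Then for $0<\epsilon\le\Gamma_0$, with an absolute constant $C$,
\[
\E T_\epsilon\le\bar T:=\frac{(\Lambda\chi\log4n)^C}\lambda\Big[(1+L)\Big(1+\log\frac{\Gamma_0}\epsilon\Big)+\frac{R^2}\epsilon\Big].
\]
Moreover $\Prob(T_\epsilon>2k\bar T)\le2^{-k}$ for all integers $k\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
Call an integer $k\ge0$ good if $s(k\ell)$ is good. Let $D_k$ be the conditional expectation of $\Gamma_{k\ell}-\Gamma_{(k+1)\ell}$ given the clocks up to time $k\ell$. By the Markov property, Proposition \ref{prop:master} applies at every good $k$, with $D=D_k$. Let $k_0=\lceil T_0/\ell\rceil$. Proposition \ref{prop:good} gives
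\begin{equation}
\Prob\big(k+k_0\text{ is good}\mid\text{clocks up to time }k\ell\big)\ge\tfrac12.\label{eq:often}
\end{equation}

\textbf{Part (1).} The following hold almost surely. First, $\sum_kD_k<\infty$, since its expectation is at most $\Gamma_0$. Second, the sum of $1/k$ over good $k\ge1$ diverges. This follows from \eqref{eq:often} along multiples of $k_0$ and the conditional Borel--Cantelli lemma. Third, $\|z(t)\|=o(\sqrt t)$. Indeed, an operation with drop $q$ moves $z$ by at most $\sqrt{2nq}$, the drops are summable, and there are $O(t)$ operations up to time $t$.

We finish as in the Boyle--Dykstra argument \cite{BD}. If $\Val$ had a limit larger than some $F(\hat z)$, then Proposition \ref{prop:master} would force $kD_k\to\infty$ along the good integers. This contradicts the first two facts. So $\Val\to F^*$, and \eqref{eq:gap} gives the rest.

\textbf{Part (2).} Let $k$ be good, with $\Gamma=\Gamma_{k\ell}>\epsilon$. Take $\hat z$ to be the minimizer of $F$ nearest to $z(k\ell)$. Since $F(z)\le\Val$, Proposition \ref{prop:master} and \eqref{eq:growth} give
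\[
\Gamma\le\Theta D_k+\sqrt{(L\Gamma+R^2)\Theta D_k}.
\]
One of the two terms is at least $\Gamma/2$, so
\begin{equation}
D_k\ge\frac{\Gamma^2}{4\Theta\big((1+L)\Gamma+R^2\big)}.\label{eq:drift}
\end{equation}

Define $\psi$ by $\psi(0)=0$, by $\psi'(a)=(1+L)/a+R^2/a^2$ for $a\ge\epsilon$, and by $\psi'(a)=\psi'(\epsilon)$ for $a\le\epsilon$. It is increasing and concave. The sequence $\psi(\Gamma_{k\ell})$ never increases. By \eqref{eq:drift}, its conditional expected decrease is at least $1/(4\Theta)$ when $k$ is good and $k\ell<T_\epsilon$. So the number $N$ of such $k$ satisfies
\[
\E N\le4\Theta\psi(\Gamma_0)\le4\Theta\Big[(1+L)\Big(1+\log\frac{\Gamma_0}\epsilon\Big)+\frac{2R^2}\epsilon\Big].
\]
By \eqref{eq:often},
\[
\frac{\E T_\epsilon}{2\ell}\le\frac12\sum_{k\ge0}\Prob(k\ell<T_\epsilon)\le\sum_{k\ge0}\Prob\big(k\ell<T_\epsilon,\ k+k_0\text{ is good}\big)\le\E N+k_0.
\]
As $\ell\lesssim1$ and $\Theta,k_0\lesssim1/\lambda$, this proves $\E T_\epsilon\le\bar T$. The same bound holds from every state with gap at most $\Gamma_0$. Markov's inequality, applied on consecutive intervals of length $2\bar T$, gives the tail bound.
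\end{proof}

\begin{rem}\label{rem:growth}
(On condition \eqref{eq:growth}) The condition does not involve the network. It holds in the following cases.

(a) Let $f_i=f_{i,1}+f_{i,2}$ with both terms convex, where $\nabla f_{i,1}$ is $L_0$-Lipschitz and $f_{i,2}$ is $R_i$-Lipschitz. Then $F$ has a minimizer $z^*$, with $z_i^*\in\partial f_i(x^*)$. Write $z_i=u+v$ with $f_i^*(z_i)=f_{i,1}^*(u)+f_{i,2}^*(v)$. Then $\|v\|\le R_i$, and $\|u-\nabla f_{i,1}(x^*)\|^2$ is at most $2L_0$ times the $i$th bracket in \eqref{eq:gap}. These brackets sum to at most $F(z)-F^*$. So \eqref{eq:growth} holds with $L=4L_0$ and $R^2=8\sum_iR_i^2$. Both families of test functions in \cite{PanA} have this form.

(b) If the domains of the $f_i$ have a common interior point $x^\circ$, then $f_i^*(z_i)\ge\ip{z_i}{x^\circ}+a\|z_i\|-a'$ for some $a>0$ and $a'$. So $F$ has compact level sets, and \eqref{eq:growth} holds with $L=0$ and $R$ the diameter of the initial level set. This allows private constraints.

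A sum of smooth strongly convex functions with a known common modulus reduces to (a), by scaling the modulus to $1$ and splitting off $\frac12\|x\|^2$. Then $R=0$, and $1+L_0$ is the condition number.
\end{rem}

\section{Lower bounds}\label{sec:lower}

Here $m=1$. For $L\ge1$ and $v\in[-1,1]^V$ with sum zero, consider
\begin{equation}
f_i(x)=\tfrac L2(x-v_i)^2,\qquad\bar x_i=v_i,\label{eq:example}
\end{equation}
with the standard start. Then $x^*=0$. With $p_i=v_i+z_i/L$, we have
\[
\Gamma=\frac L2\sum_ip_i^2+\frac12\sum_\alpha s_\alpha x_\alpha^2,\qquad\Gamma_0=\frac{1+L}2\|v\|^2.
\]
Operation $C_i$ replaces both $x_i$ and $p_i$ by $(s_ix_i+Lp_i)/(s_i+L)$, with drop $q_i=\frac{s_iL}{2(s_i+L)}(x_i-p_i)^2$. In particular, all $x_\alpha$ and $p_i$ stay in $[-1,1]$.

Condition \eqref{eq:growth} holds with the constants $(2L,0)$, and also with $(0,\sqrt{2L\Gamma_0})$. So a lower bound of order $L/\lambda$ shows that both terms of \eqref{eq:main} are needed.

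Let $(\cL v)_i=\sum_{j:(i,j)\in E}w_{ij}(v_i-v_j)$, and let $\sigma\le2\chi$ be the minimum of $\|\cL v\|$ over unit vectors with sum zero. If all links are two-way, then $\cL$ is symmetric and $\sigma=\lambda$.

\begin{thm}\label{thm:lower}
(Lower bound on every graph) Let $v$ attain $\sigma$. There is an absolute constant $C$ such that problem \eqref{eq:example} has $\E T_\epsilon\ge\kappa^{-C}L/\sigma$ for $\epsilon=\kappa^{-C}\Gamma_0$.
\end{thm}

\begin{proof}
Set $v_e=v_j$ for $e=(i,j)$, and let $Z=\sum_\alpha v_\alpha y_\alpha+L\sum_iv_ip_i$. Then $Z_0=1+L$. Operations $B$ and $C$ preserve $Z$, and by \eqref{eq:mu} its drift is $-\gamma\sum_iy_i(\cL v)_i/\mu_i$.

Since $s(0)\lesssim\mu$, Lemma \ref{lem:conc}(2) shows that at each time $\max_Vs_i\lesssim1$, outside an event of probability $n^{-2}$. On that event we use $\sum_iy_i^2\le n^2$. Outside it we use
\[
y_i^2\le2s_i^2p_i^2+4s_i(1+s_i/L)q_i\lesssim p_i^2+q_i.
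\]
We have $\sum_ip_i^2\le2$ and $\E\int_0^t\sum_iq_i\,du\le\Lambda\Gamma_0$. Hence $\E\int_0^t\sum_iy_i^2\,du\lesssim t+L$, and
\[
|\E Z_t-Z_0|\lesssim\sigma\sqrt{t(t+L)}.
\]
So $\E Z_t\ge L/2$ for $t=\kappa^{-C}L/\sigma$ with $C$ large.

On the other hand, $Z^2\le2\Gamma(L+\sum_\alpha s_\alpha v_\alpha^2)$, and $\E\sum_\alpha s_\alpha v_\alpha^2\lesssim\|v\|_\mu^2\lesssim1$. The Cauchy--Schwarz inequality gives $\E\Gamma_t\gtrsim L\ge\Gamma_0$. Since $\Gamma_t\le\Gamma_0$, it follows that $\Prob(\Gamma_t>\kappa^{-C}\Gamma_0)\gtrsim1$ for $C$ large.
\end{proof}

On the directed ring, $\sigma$ has order $1/n$, while $\lambda=1-\cos(2\pi/n)$. The upper bound is sharp there too.

\begin{prop}\label{prop:ring}
(The directed ring) On the directed ring $\mathbb Z_n$ with $n\ge3$ and all rates equal to $1$, take $v_k=\cos(2\pi k/n)$ in \eqref{eq:example}. For every $t\ge0$,
\[
\liminf_{L\to\infty}\E\Gamma_{Lt}/\Gamma_0\ge\exp(-2\lambda t).
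\]
\end{prop}

\begin{proof}
Constants in $O(\cdot)$ may depend on $n$. Let $\omega=\exp(2\pi\sqrt{-1}/n)$, $a=(1-\omega)/2$, $Y=\sum_k\omega^kp_k$, and
\[
Z=\sum_k\omega^k\big(y_k+y_{(k-1,k)}\big)+(1+a)LY.
\]
Operation $B$ preserves $Z$. Operation $A_k$ changes it by $-a\omega^ky_k$, and $C_k$ changes it by $a\omega^k(y_k-s_kp_k)+O(1/L)$. So its drift is $-a\sum_k\omega^ks_kp_k+O(1/L)$.

Here $\mu_k=\frac23$. Choose $g_k$ with $Mg_k=\one_k-\frac2{3n}$, so that $\ip s{g_k}$ has drift $s_k-\frac23$. The number $p_k$ changes only in $C_k$, and then by $O(1/L)$. Therefore $Z'=Z+a\sum_k\omega^kp_k\ip s{g_k}$ has drift $-\frac23aY+O(1/L)$, and $Z'=(1+a)LY+O(1)$.

Solving the resulting linear equation for $\E Z'$ gives $\E Y_{Lt}\to\frac n2\exp(-\beta t)$, where $\beta=\frac{2a}{3(1+a)}$. Since $\operatorname{Re}a=|a|^2=\lambda/2$, we have $0<\operatorname{Re}\beta\le\lambda$. Finally, Parseval's identity gives $\Gamma\ge L|Y|^2/n$, and $\Gamma_0=(1+L)n/4$.
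\end{proof}

\begin{rem}
(A power of $\chi$ is necessary) Let $i$ minimize $\nu_i$, so that $\mu_i\le\Lambda n/\chi$. Take $f_i(x)=x^2/2$, all other functions zero, and $b=1$. Start from $s=\mu$, $y=0$ and $z_i=1$. Then $x^*=1/(n+1)$, $\Gamma_0\le\frac12$ and $\Gamma\ge\frac12(z_i-x^*)^2$. The values $z_i$ and $x_\alpha$ stay in $[0,1]$, so $C_i$ moves $z_i$ by at most $s_i$. Hence $\E[1-z_i(t)]\le\mu_it$. At $t=\chi/(6\Lambda n)$, we still have $\Gamma\ge\frac1{18}$ with probability at least $\frac12$. Thus for fixed $\Lambda$ and $1$-smooth functions, the worst-case time to reduce the gap by a factor of $10$ is polynomial in $n$ if and only if $\chi$ is.
\end{rem}

\begin{rem}\label{rem:adversary}
(Bounded recurrence is not enough) Time variation can make consensus exponentially slow \cite{OT}, and a schedule on a fixed ring can do the same. Take the directed ring with $n=4k$ large, all $f_i=0$, and the standard start. A \emph{pass} on a set performs $A$ at each of its nodes and then $B$ on every edge. Let $S=[-k,0)\cup[k,2k)$. In round $t$, make one pass on $V$ and two on $t+S$, and then perform $C$ everywhere. This schedule satisfies the hypotheses of \cite{PanA}, and each operation recurs within $O(n)$ iterations.

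Follow a particle of weight, and subtract $t$ from its position. Its step in one round is at most $2$ in absolute value. Away from the endpoints of $S$, the mean step is $\frac12$ on $S$ and $-\frac12$ off $S$, so the particle drifts towards $0$ or $2k$. Suppose it starts within $k/2$ of one of these points. By Azuma's inequality, it reaches distance $0.9k$ from that point within $t$ rounds with probability at most $t\exp(-c_1k)$, for an absolute $c_1>0$.

Let $\bar x_i$ be $1$ within $k/2$ of $0$, $-1$ within $k/2$ of $2k$, and $0$ elsewhere. For $t\le\frac14\exp(c_1k)$, the sum of $y$ over the half ring centered at $t$ is at least $(k-1)/2$. So $\Gamma\ge(k-1)^2/(8n)$, which is a fixed fraction of $\Gamma_0$.
\end{rem}

\section{Conclusion}

On nearly balanced graphs, one-way links, random asynchrony and random losses cost dual ascent at most a power of $\log n$ relative to the undirected rate. This answers the closing question of \cite{PanA} for running times under random schedules. We have not optimized the exponent $C$, and we do not know whether the logarithms are needed. The bound concerns this algorithm, and accelerated methods are faster on reliable undirected networks \cite{SBB}. For graphs with $\sigma$ much larger than $\lambda$, Theorems \ref{thm:main} and \ref{thm:lower} leave a gap, which Proposition \ref{prop:ring} closes only for the ring with large $L$. Finally, Lemma \ref{lem:corr} uses the independence of the clocks, so simultaneous receptions of one broadcast would need a further argument.

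\end{document}
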